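# Adaptive Stabilization with a Misspecified Basis Takes $\Theta(\sqrt{d_\theta}+\delta^2)$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-trained models promise fast adaptation. Speed matters most when a system is unstable, yet nonasymptotic analyses of adaptive control with a misspecified dynamics basis assume that a stabilizing controller is already known. We determine how quickly the basis allows a learner to find one. Suppose the basis has $d_\theta$ elements and the system lies at Frobenius distance $\delta$ from the models it describes. For uniformly stabilizable systems, $O(\sqrt{d_\theta}+\delta^2)$ steps on a single trajectory suffice, whatever the state and input dimensions and without knowledge of $\delta$. This rate is minimax optimal, although estimating the dynamics can require $\Omega(d_\theta)$ steps. Up to an additive logarithm of the input dimension, the same quantity gives the optimal order of the log-overshoot and of the shortest tolerable interval between jumps in the dynamics. At the cost of one logarithmic factor, the square-root rate extends to arbitrary model classes and to constant misspecification in spectral norm.

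## 1 Introduction

Pre-training replaces a large estimation problem with a small one, at the price of some bias. Lee, Rantzer and Matni (2024) study this tradeoff for the unknown system

$$x_{t+1}=A^\star x_t+B^\star u_t+w_t,\qquad x_t\in\mathbb R^{d_x},\quad u_t\in\mathbb R^{d_u}. \tag{1}$$

Their learner holds $d_\theta$ basis matrices whose span nearly contains $[A^\star\ B^\star]$. It also holds a stabilizing controller. The second assumption removes a potentially dominant cost, since without prior knowledge the state can grow exponentially in the dimension before the system is stabilized (Chen and Hazan, 2021).

We ask whether the basis can replace the stabilizing controller, and how accurate it must be. Parameter counting suggests that about $d_\theta$ steps are needed, and for identification this is correct in the worst case. For stabilization, the square root of that number suffices for every basis. The rate is unchanged until the misspecification reaches order $d_\theta^{1/4}$. A basis can therefore be useful even when none of its models is accurate enough for certainty equivalent control.

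### 1.1 Related Work

**Adaptive LQR with Prior Structure.** Lee et al. (2024b) extend the basis model to multiple tasks, again with stabilizing controllers supplied. Liu (2026a) and Vignola, Zeilinger and Lee (2026) study when structure permits logarithmic or polylogarithmic regret. Liu (2026b) classifies regret rates on fixed affine families without a supplied stabilizer. These last three works concern growth in the horizon. Our subject is how the initial transient depends on the size and accuracy of the family.

**Learning to Stabilize.** Chen and Hazan (2021) obtain an initial cost $2^{O(\mathcal L\log\mathcal L)}$, where $\mathcal L\ge d_x+d_u$, and prove an exponential lower bound. We borrow their geometrically growing impulses and their Gaussian hard instance. Hu, Wierman and Qu (2022) use $O(k\log d_x)$ samples for noiseless systems with $k$ unstable modes, under spectral assumptions. Ghai et al. (2022) allow nonlinear model error, with gains at least exponential in the dimension. None of these bounds exploits a basis. In our setting all $d_x$ modes may be unstable.

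**Structured Matrix Learning.** The closest analogue of our rate is due to Amsel et al. (2025). They approximate a matrix from a $d$-dimensional family using $\tilde O(\sqrt d)$ products with the matrix *and its transpose*. They also show that the square-root saving is impossible without the transpose, which a control experiment does not provide. We recover the saving by stabilizing without identifying the system. The proofs use randomized range finding (Halko, Martinsson and Tropp, 2011), minimum distance estimation (Yatracos, 1985), and the view of a feedback loop as a projection (Doyle, Georgiou and Smith, 1993).

### 1.2 Contributions

- We stabilize in $O(\sqrt{d_\theta}+\delta^2)$ steps, with both $A^\star$ and $B^\star$ unknown and no controllability assumption (Theorem 1).
- We show that, up to a logarithmic factor, only the large singular values of the misspecification matter. This holds for nonlinear model classes as well (Theorem 2).
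- We give matching lower bounds, which apply to linear controllers of any order and gain (Theorem 3).
- We derive the dwell time needed to adapt to jumps, and a $\sqrt T$ regret bound with no initial controller and no linear misspecification term (Corollaries 4 and 5).

### 1.3 Notation

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Vertical stacking is written $[X;Y]$. We set $z_t=[x_t;u_t]$ and $E=[0;I_{d_u}]$. Positive constants $C,c$ depend only on the parameter $\kappa$ below and may change between occurrences.

Signals and causal linear systems are formal power series $\mathcal F=\sum_{j\ge0}\mathcal F_jq^j$ in the delay $q$. The norm $\|\mathcal F\|_\varrho=\sum_j\varrho^{-j}\|\mathcal F_j\|$ is submultiplicative and nonincreasing in $\varrho$.

## 2 Problem Formulation

### 2.1 System model

For stabilizable $\Theta=[A\ B]$, let $P_\Theta$ and $K_\Theta$ be the Riccati solution and LQR gain for the stage cost $\|z_t\|^2$. Fix a known $\kappa\ge2$ and assume that

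$$\Theta^\star=[A^\star\ B^\star]\in\mathcal S\triangleq\{\Theta:\|\Theta\|\le\kappa,\ \|P_\Theta\|\le\kappa\}.$$

The set $\mathcal S$ is compact. On it, the Riccati equation gives $\|K_\Theta\|\le\sqrt\kappa$ and $\|(A+BK_\Theta)^j\|\le\sqrt\kappa(1-1/\kappa)^{j/2}$. We fix rates, depending only on $\kappa$, with

$$\sqrt{1-1/\kappa}<\rho_0<\rho_1<\rho_2<\rho_3<\rho<1.$$

The learner knows $d_\theta\ge1$ basis matrices with span $\mathcal V$. Its model class and misspecification are

$$\mathcal M=\mathcal V\cap\mathcal S,\qquad \delta=\min_{\Theta\in\mathcal M}\|\Theta^\star-\Theta\|_F.$$

In the notation of Lee, Rantzer and Matni, $\delta\le d(\hat\Phi,\Phi^\star)\|\theta^\star\|$ whenever the projection of $\Theta^\star$ onto $\mathcal V$ lies in $\mathcal S$.

The noise satisfies $\mathbb E[\|w_t\|\mid\text{past}]\le\bar w$ for a known $\bar w>0$. The past includes $u_t$ and the learner's draws so far, and new draws are independent of it. This covers Gaussian noise and bounded adversarial noise.

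### 2.2 Learning objective

The learner interacts with (1) on one trajectory, without resets.

**Definition.** A linear time-invariant controller from $x$ to $u$ *stabilizes with gain* $\Gamma$ if, when it is started at time $t_0$ with zero internal state,

$$\|z_t\|\le\Gamma\Big(\rho^{t-t_0}\|x_{t_0}\|+\sum_{s=t_0}^{t-1}\rho^{t-1-s}\|w_s\|\Big) \tag{2}$$

for all $t\ge t_0$, all initial states and all noise sequences.

For a minimal realization of the controller, (2) implies internal stability, because the closed loop is controllable from $w$ and observable from $z$. We measure the time needed to find such a controller and the overshoot incurred in doing so.

### 2.3 Algorithm description

Fix a failure probability $p\in(0,1)$. All data are collected by one routine.

**Probe$(K,L,\mu)$.** Starting at time $t_0$, set $\sigma=(\|x_{t_0}\|+\bar w)/p$. In round $i=1,2,\dots$, draw $g_i\sim\mathcal N(0,I_{d_u})$. At the times $t=t_0+(i-1)L+j$, for $0\le j<L$, play

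$$u_t=Kx_t+\mathbf 1\{j=0\}\,\sigma\mu^ig_i.$$

After $n$ rounds, let $G=n^{-1/2}[g_1\cdots g_n]$. Let $Z_j$ and $X_j$ have $i$th columns $z_t/(\sqrt n\sigma\mu^i)$ and $x_{t+1}/(\sqrt n\sigma\mu^i)$. The residuals of a model are

$$Y_j(\Theta)=X_j-\Theta Z_j,\qquad Y(\Theta)=[Y_0(\Theta)\cdots Y_{L-1}(\Theta)].$$

The controller combines a nominal model $\hat\Theta=[\hat A\ \hat B]\in\mathcal S$, with gain $\hat K=K_{\hat\Theta}$, and a matrix $U$ with orthonormal columns. It feeds back the projected prediction error $e=U^\top(x-q\hat\Theta z)$. Define

$$
\begin{aligned}
\mathcal R(\Theta,K)&=(I-q[I;K]\Theta)^{-1},\\
\mathcal P_\Theta&=qU^\top(\Theta-\hat\Theta)\,\mathcal R(\Theta,\hat K)E,\\
\mathcal K_\Theta&=(K_\Theta-\hat K)\big(I-q(\hat A+\hat BK_\Theta)\big)^{-1}U.
\end{aligned}
$$

If $\Theta$ is the true system, then $\mathcal P_\Theta$ maps $u-\hat Kx$ to $e$, and $\mathcal K_\Theta$ is an observer-based controller for that map. For a plant with $\mathcal P_0=0$, collect the four closed-loop maps in

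$$\mathcal J(\mathcal P,\mathcal K)=[I;\mathcal K](I-\mathcal P\mathcal K)^{-1}[I,\ -\mathcal P].$$

The constants $L,\epsilon,M,\eta,\mu,C_0$ below depend only on $\kappa$ and are fixed in Appendix B.

**Algorithm 1: Stabilization from a misspecified basis**

1. *Fit.* Run Probe$(0,L,\mu)$. After each round $n\ge n_0\triangleq\lceil C_0(\sqrt{d_\theta}+\log(2/p))\rceil$, compute $\hat\Theta\in\arg\min_{\Theta\in\mathcal M}\|Y(\Theta)\|_F$. Stop at the first such $n$ with $\|Y(\hat\Theta)\|_F\le\eta\sqrt n$.
2. *Locate the error.* Run Probe$(0,L,\mu^2)$ for $n$ new rounds. Let $U$ be an orthonormal basis of the column space of the new $Y(\hat\Theta)$, or any unit vector if that space is zero.
3. *Compress the inputs.* Run Probe$(\hat K,L,\mu)$ for $m=\lceil C_0n\rceil$ new rounds, and keep its $G$ and $Y_j$.
4. *Select.* Choose $\tilde\Theta\in\mathcal S$ such that
$$\max_{j<L}\|(\mathcal P_{\tilde\Theta})_{j+1}G-U^\top Y_j(\hat\Theta)\|\le\epsilon/2,\qquad \|\mathcal J(\mathcal P_{\tilde\Theta}G,G^\top\mathcal K_{\tilde\Theta})\|_{\rho_2}\le M.$$
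Return the controller $u=\hat Kx+GG^\top\mathcal K_{\tilde\Theta}e$. If there is no such $\tilde\Theta$, return $u=0$.

Both searches are over compact sets and admit measurable selections.

## 3 Stabilization Bounds

### 3.1 Misspecification in Frobenius norm

**Theorem 1.** *Let $\tau=\sqrt{d_\theta}+\delta^2$ and $\tau_p=\tau+\log(2/p)$. With probability at least $1-p$:*

1. *Algorithm 1 terminates within $C\tau_p$ steps.*
2. *All states and inputs up to termination have norm at most $d_u^{3/2}e^{C\tau_p}(\|x_1\|+\bar w)$.*
3. *The returned controller stabilizes with gain $C\sqrt{d_u}$.*

The number of steps has no dependence on $d_x$ or $d_u$. The algorithm is not given $\delta$, and $\delta$ need not be small.

### 3.2 Misspecification in spectral norm

An error that is small in every direction can still have $\delta^2$ of order $d_x$. The next result shows that such errors are nearly free. Let $\|D\|_{[r]}$ be the mean of the $r$ largest singular values of $D$, with zeros appended if necessary.

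**Theorem 2.** *There is $\epsilon_0>0$, depending only on $\kappa$, with the following property. Let $\mathcal M\subseteq\mathcal S$ be any class containing a spectral norm $\epsilon_0$-net of itself with at most $e^H$ points. Suppose that, for a known integer $r\ge1$, some $\Theta\in\mathcal M$ satisfies $\|\Theta^\star-\Theta\|_{[r]}\le\epsilon_0$. Set*

$$\tau'=\big(\sqrt H+r+\log(2/p)\big)\log(2d_u).$$

*There is a learner that, with probability at least $1-p$, finds within $C\tau'$ steps a static feedback that stabilizes with gain $Cd_u^3$. Until then its states and inputs have norm at most $e^{C\tau'}(\|x_1\|+\bar w)$.*

A basis has $H\le Cd_\theta$. An $\ell$-Lipschitz decoder from the unit ball of $\mathbb R^{d_\theta}$ into $\mathcal S$ has $H\le d_\theta\log(1+2\ell/\epsilon_0)$. Taking $r=1$ allows a constant spectral norm error in any dimension.

### 3.3 Lower bounds

**Theorem 3.** *Let $\kappa\ge15000$, $x_1=0$, and let the $w_t$ be independent $\mathcal N(0,I)$. Given $d_\theta$ and $\delta$ with $\tau=\sqrt{d_\theta}+\delta^2$ sufficiently large, there are an even $s\ge c\tau$ and a basis of at most $d_\theta$ elements, with $d_x=d_u=s$, such that the following holds.*

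*For every randomized learner there is a system in $\mathcal S$, with misspecification at most $\delta$, on which with probability at least $1-Ce^{-cs}$:*

*(a) $\|x_{s/2+2}\|\ge2^s$;*

*(b) if the learner returns a finite-order linear time-invariant controller within $s/2$ steps, the resulting closed loop has spectral radius greater than one.*

*Moreover, (c) for every control policy there is a deterministic sequence of such systems, with jumps at least $s/2$ steps apart, under which $\|x_t\|\to\infty$ almost surely.*

Part (a) adapts Chen and Hazan's argument. Part (b) needs a separate proof, since a stabilizing controller may itself have a long transient. Together with Theorem 1, these bounds show that, up to constants, no basis is harder than a fully unknown system of dimension $\sqrt{d_\theta}$.

### 3.4 Changing conditions and regret

**Corollary 4.** *Let the dynamics follow a deterministic sequence in $\mathcal S$ whose misspecification never exceeds a known $\delta$. Suppose the jumps are unobserved and at least $C(\sqrt{d_\theta}+\delta^2+\log d_u)$ steps apart. Then some policy achieves $\sup_t\mathbb E\|z_t\|^\alpha<\infty$ for some $\alpha>0$. In particular, the state is bounded in probability.*

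By Theorem 3(c), this dwell time is optimal up to constants and the additive $\log d_u$.

**Corollary 5.** *Let $x_1=0$ and let the $w_t$ be independent $\mathcal N(0,I)$. For every horizon $T$, a learner with no initial stabilizing controller achieves, with probability at least $1-p$,*

$$\sum_{t=1}^T\|z_t\|^2-T\operatorname{tr}P_{\Theta^\star}\le(2d_xd_u/p)^C\Big(e^{C(\sqrt{d_\theta}+\delta^2)}+\sqrt T\Big).$$

Theorem 3(a) shows that the order of the exponent cannot be improved.

### 3.5 Proof sketch

A bounded error matrix with squared Frobenius norm $k$ is spread over at least order $k$ directions. It escapes $n$ random probes with probability about $e^{-cnk}$. A union bound over the basis therefore leaves a squared error of order $\delta^2+d_\theta/n$ on the directions that the inputs can reach.

This error may be large enough to make certainty equivalence unstable. However, it has only that many significant output directions, and Step 2 finds them. The prediction error in those directions suffices for feedback. A plant with few outputs can in turn be stabilized through proportionally few random input directions.

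What remains is a plant of size $O(n)$, and a constant number of its impulse response coefficients determine a stabilizing controller. The requirement $n\gtrsim\delta^2+d_\theta/n$ gives the rate.

## 4 Example

Consider $x_{t+1}=2x_t+b^\top u_t+w_t$ with scalar state and $b\sim\mathcal N(0,I/d_u)$, so that $d_\theta=d_u+1$. After $d_u/2$ steps, the part of $b$ orthogonal to the past inputs is still a centered Gaussian with squared norm about $1/2$ or more. Accurate identification thus takes $\Omega(d_\theta)$ steps.

One large probe in a random direction $g$ nevertheless reveals $b^\top g$ accurately. The feedback $u=-2xg/(b^\top g)$ then stabilizes the system, with gain typically of order $\sqrt{d_u}$. Algorithm 1 makes this exchange of controller gain for data in general.

## 5 Conclusion

A basis of size $d_\theta$ and accuracy $\delta$ can replace a stabilizing controller at a minimax cost of $\Theta(\sqrt{d_\theta}+\delta^2)$ steps. Particular bases may be easier. The results concern information rather than computation: the searches are nonconvex, and the constants grow rapidly with $\kappa$. Efficient algorithms, expected regret guarantees, and the necessity of the logarithm in Theorem 2 are left open.

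## Appendix A. Reduction to a Small Feedback Problem

Fix $\hat\Theta\in\mathcal S$ and $U$ with $h\ge1$ orthonormal columns. Write

$$\Delta=\Theta^\star-\hat\Theta,\qquad \Pi=I-UU^\top,\qquad \mathcal Z^K=\mathcal R(\Theta^\star,K)E,\qquad D=\Delta\mathcal Z^0.$$

Also write $K^\star=K_{\Theta^\star}$, $\mathcal P=\mathcal P_{\Theta^\star}$ and $\mathcal K=\mathcal K_{\Theta^\star}$. With $\lambda=2\kappa^2$ and $\|K\|\le\sqrt\kappa$, we have

$$\|\mathcal Z^K_j\|\le\lambda^j,\qquad\|D_j\|\le\lambda^{j+1},\qquad\|\mathcal P_j\|\le\lambda^j.$$

Moreover, $\|\mathcal R(\Theta,K_\Theta)\|_{\rho_0}\le C$ on $\mathcal S$.

We use three elementary facts. First, every signal $z=[x;u]$ satisfies, for all $\Theta$ and $K$,

$$z=\mathcal R(\Theta,K)\big([I;K](x-q\Theta z)+E(u-Kx)\big). \tag{3}$$

Second, for $\varrho<\varrho'\le1$ and any $L$,

$$\|\mathcal F\|_{\varrho'}\le L(\varrho')^{-L}\max_{j<L}\|\mathcal F_j\|+(\varrho/\varrho')^L\|\mathcal F\|_\varrho. \tag{4}$$

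Third, $\mathcal J(\mathcal P,\mathcal K)$ is the unique series that fixes $[I;\mathcal K]$ and annihilates $[\mathcal P;I]$. This holds because these two block columns form a series with invertible constant coefficient.

Call $z$ *noiseless* if $x=q\Theta^\star z$, and put $\nu=u-\hat Kx$. By (3), a noiseless signal satisfies $z=\mathcal Z^K(u-Kx)$ for every $K$. In particular, $e=qU^\top\Delta z=\mathcal P\nu$.

**Lemma 6 (Feedback from the prediction error).** *There are $L_1,\epsilon_1$ and $C_1\ge1$, depending only on $\kappa$, such that the condition*

$$\|\Pi D_j\|\le\epsilon_1\quad\text{for all }j<L_1 \tag{5}$$

*implies $\|\mathcal J(\mathcal P,\mathcal K)\|_{\rho_1}\le C_1$. It also implies that there is a series $\mathcal O$ with $\|\mathcal O\|_{\rho_1}\le C_1$ and $z=\mathcal O[e;\nu]$ for every noiseless $z$.*

*Proof.* Let $\mathcal N=\mathcal Z^{K^\star}$, $T=[-K^\star\ I]$ and $\hat{\mathcal R}=\mathcal R(\hat\Theta,\hat K)$. The noiseless signals are exactly those of the form $z=\mathcal N\zeta$, and $T\mathcal N=I$.

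The map $\mathcal W:\zeta\mapsto[e;\nu]$ has $\|\mathcal W\|_{\rho_0}\le C$. It factors as $[\mathcal P;I]\mathcal W_\nu$, where $\mathcal W_\nu$ has constant coefficient $I$ and is therefore invertible.

Apply (3) with $(\hat\Theta,\hat K)$ to $z=\mathcal N\zeta$, split $x-q\hat\Theta z=Ue+q\Pi\Delta z$, and multiply by $T$. This gives

$$I=\mathcal B\mathcal W+\mathcal E,\qquad \mathcal B=T\hat{\mathcal R}\big[[I;\hat K]U,\ E\big],\qquad\mathcal E=qT\hat{\mathcal R}[I;\hat K]\Pi\Delta\mathcal N.$$

Both $\mathcal B$ and $\mathcal E$ have $\rho_0$-norm at most $C$. Since $\mathcal N=\mathcal Z^0E^\top\mathcal N$, we have $\Pi\Delta\mathcal N=\Pi DE^\top\mathcal N$. Thus (5) bounds the first $L_1$ coefficients of $\mathcal E$ by $C\epsilon_1$.

By (4), taking $L_1$ large and then $\epsilon_1$ small gives $\|\mathcal E\|_{\rho_1}\le1/2$. Hence $\mathcal L=(I-\mathcal E)^{-1}\mathcal B$ satisfies $\mathcal L\mathcal W=I$ and $\|\mathcal L\|_{\rho_1}\le C$. Take $\mathcal O=\mathcal N\mathcal L$.

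Next apply (3) with $(\hat\Theta,\hat K)$ to the columns of $[I;K^\star](I-q(\hat A+\hat BK^\star))^{-1}U$. For this series, $x-q\hat\Theta z=U$, $u-\hat Kx=\mathcal K$ and $Tz=0$. Therefore $\mathcal B[I;\mathcal K]=0$. It follows that $I-\mathcal W\mathcal L$ fixes $[I;\mathcal K]$ and annihilates $[\mathcal P;I]$. It equals $\mathcal J(\mathcal P,\mathcal K)$, which proves the bound. ∎

We need three standard Gaussian inequalities. Let $G$ have $n$ columns and independent $\mathcal N(0,1/n)$ entries. Each statement holds with probability at least $1-2e^{-t}$, with universal constants.

- **(G1)** If $f$ is a seminorm with $f(\cdot)\le b\|\cdot\|_F$, then $|f(G)-(\mathbb Ef(G)^2)^{1/2}|\le b(1+\sqrt{2t})/\sqrt n$.
- **(G2)** For fixed $F$ and $a^2=(\|F\|_F^2+t\|F\|^2)/n$, we have $\|F(GG^\top-I)F^\top\|\le C(a\|F\|+a^2)$. In particular, $\|FG\|\le C(\|F\|+a)$.
- **(G3)** For fixed square $F$, we have $|\operatorname{tr}(F(GG^\top-I))|\le C(\|F\|_F\sqrt{t/n}+\|F\|t/n)$.

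The first follows from Gaussian concentration and the Poincaré inequality. The second is the covariance bound of Koltchinskii and Lounici (2017), and the third is the Hanson–Wright inequality. See Vershynin (2018, Chapters 5, 6 and 9).

**Lemma 7 (Input compression).** *Assume (5), and let $\beta=\sqrt{\rho_1/\rho_2}$. Let $G\in\mathbb R^{d_u\times m}$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge Ch$. With probability at least $1-4e^{-cm}$, we have $\|G\|\le C\sqrt{d_u}$, $\|\mathcal P_jG\|\le2(\lambda/\beta)^j$ for all $j$, and both*

$$\mathcal J(\mathcal PG,G^\top\mathcal K)\quad\text{and}\quad\mathcal J^\sharp=[I;G^\top\mathcal K](I-\mathcal PGG^\top\mathcal K)^{-1}[I,\ -\mathcal P]$$

*have $\rho_2$-norm at most $4C_1$.*

*Proof.* Let $\mathcal U_j\subseteq\mathbb R^{d_u}$ be spanned by the rows of $\mathcal P_0,\dots,\mathcal P_j$ and the columns of $\mathcal K_0,\dots,\mathcal K_j$, with $\mathcal U_{-1}=\{0\}$. Let $\Sigma$ act as $\beta^j$ on $\mathcal U_j\cap\mathcal U_{j-1}^\perp$, and as zero on the orthogonal complement of all these spaces. Each increment has dimension at most $2h$. Thus $\|\Sigma\|\le1$ and $\|\Sigma\|_F^2\le2h/(1-\beta^2)$.

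By (G2), with the stated probability, $\|G\|\le C\sqrt{d_u}$ and

$$\|\Sigma GG^\top\Sigma-\Sigma^2\|\le1/(2C_1).$$

In particular, $\|\Sigma G\|^2\le2$.

Write $\mathcal P=\mathcal P'\Sigma$ and $\mathcal K=\Sigma\mathcal K'$, where $\mathcal P'=\mathcal P\Sigma^\dagger$ and $\mathcal K'=\Sigma^\dagger\mathcal K$. Since $\Sigma^\dagger$ has norm at most $\beta^{-j}$ on $\mathcal U_j$, the bound on $\mathcal P_jG$ follows. Define

$$\mathcal F(N)=[I;\mathcal K'](I-\mathcal P'N\mathcal K')^{-1}[I,\ -\mathcal P'].$$

Then $\mathcal F(\Sigma^2)$ is $\mathcal J(\mathcal P,\mathcal K)$ multiplied on both sides by $\operatorname{diag}(I,\Sigma^\dagger)$. The rows and columns of the $j$th coefficient of $\mathcal J(\mathcal P,\mathcal K)$ lie in $\mathbb R^h\oplus\mathcal U_j$. That coefficient therefore grows by a factor of at most $\beta^{-2j}$, which gives $\|\mathcal F(\Sigma^2)\|_{\rho_2}\le C_1$.

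The resolvent identity reads

$$\mathcal F(N')-\mathcal F(N)=-\mathcal F(N)\operatorname{diag}(0,N'-N)\,\mathcal F(N').$$

A Neumann series now gives $\|\mathcal F(\Sigma GG^\top\Sigma)\|_{\rho_2}\le2C_1$. Multiply this series on the left by $\operatorname{diag}(I,G^\top\Sigma)$, and on the right by $\operatorname{diag}(I,\Sigma G)$ or $\operatorname{diag}(I,\Sigma)$, to obtain the two series in the statement. ∎

**Lemma 8 (Return to the full system).** *On the event of Lemma 7, close the loop by $u=\hat Kx+Gv$ and $v=\mathcal Ce$, for any causal $\mathcal C$. Write $x=q\Theta^\star z+\omega$. For $\rho_2\le\varrho\le1$, the map $\omega\mapsto[z;v]$ has $\varrho$-norm at most $C\sqrt{d_u}\,\|\mathcal J(\mathcal PG,\mathcal C)\|_\varrho$.*

Here $\omega=x_{t_0}+qw$ contains the initial state and the noise, so a bound with $\varrho=\rho$ implies (2).

*Proof.* Let $z^\star=\mathcal R(\Theta^\star,K^\star)[I;K^\star]\omega$ be the optimal response, with associated signals $e^\star$ and $\nu^\star$. The maps from $\omega$ to these signals have $\varrho$-norm at most $C$. The difference $z-z^\star$ is noiseless, so $e-e^\star=\mathcal P(Gv-\nu^\star)$. Solving gives

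$$[e;v]=[I;\mathcal C](I-\mathcal PG\mathcal C)^{-1}[I,\ -\mathcal P][e^\star;\nu^\star]=\mathcal J(\mathcal PG,\mathcal C)\,\mathcal J^\sharp[e^\star;\nu^\star].$$

Finally, $z=z^\star+\mathcal O[e-e^\star;Gv-\nu^\star]$. Apply Lemmas 6 and 7, and note that $\|\mathcal J(\mathcal PG,\mathcal C)\|_\varrho\ge1$. ∎

**Lemma 9 (Few coefficients suffice).** *For $M\ge2$ there are $L_M\le C\log M$ and $\epsilon_M\ge M^{-C}$ with the following property. Suppose any two plant–controller pairs satisfy*

$$\|\mathcal J(\mathcal G,\mathcal C)\|_{\rho_3}\le M,\qquad\|\mathcal J(\tilde{\mathcal G},\tilde{\mathcal C})\|_{\rho_3}\le M,\qquad\max_{j<L_M}\|\mathcal G_j-\tilde{\mathcal G}_j\|\le\epsilon_M.$$

*Then $\|\mathcal J(\mathcal G,\tilde{\mathcal C})\|_\rho\le2M^2$.*

*Proof.* Call the three series $\mathcal J$, $\tilde{\mathcal J}$ and $\mathcal J'$, in order. Let $\mathcal X$ be the first block column of $\tilde{\mathcal J}$, and $\mathcal Y$ the second block row of $I-\mathcal J$. Since $[I,-\mathcal G](I-\mathcal J)=0$, we have $I-\mathcal J=[\mathcal G;I]\mathcal Y$. Hence

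$$\mathcal D\triangleq\tilde{\mathcal J}(I-\mathcal J)=\mathcal X(\mathcal G-\tilde{\mathcal G})\mathcal Y.$$

The first expression gives $\|\mathcal D\|_{\rho_3}\le2M^2$. The second bounds the first $L_M$ coefficients by $2M^2\epsilon_M$. By (4), suitable $L_M$ and $\epsilon_M$ give $\|\mathcal D\|_\rho\le1/2$.

Direct multiplication shows that $\tilde{\mathcal J}\mathcal J'=\mathcal J'$ and $\mathcal J\mathcal J'=\mathcal J$. Thus $\mathcal J'=(I-\mathcal D)^{-1}\tilde{\mathcal J}\mathcal J$, and the bound follows. ∎

## Appendix B. Proofs of the Upper Bounds

Let $J$ be the shift matrix for which $GJ=n^{-1/2}[0\ g_1\cdots g_{n-1}]$.

**Lemma 10 (Probe data).** *Let $\|K\|\le\sqrt\kappa$, $\gamma\in(0,1]$ and $\mu\ge120\kappa L^2\lambda^L/\gamma$. With probability at least $1-p/10$, a call to Probe$(K,L,\mu)$ satisfies, after every round $n$ and for every $\Theta\in\mathcal S$,*

$$Y_j(\Theta)=(\Theta^\star-\Theta)\bar Z_j+\Xi_j,\qquad\bar Z_j=\sum_{l<n}\mu^{-l}\mathcal Z^K_{j+lL}GJ^l,\qquad\sum_{j<L}\|\Xi_j\|_F\le\gamma. \tag{6}$$

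*On this event, its states and inputs so far have norm at most $\sigma\mu^n(1+2\lambda^L\sqrt n\|G\|)$.*

*Proof.* Split the trajectory into the response to the impulses and the response to $x_{t_0}$ and the noise. The first gives $\bar Z_j$.

Let $W_i$ be $\|x_{t_0}\|$ plus the sum of the noise norms through round $i$. Then $\mathbb EW_i\le iLp\sigma$, conditionally on the past at $t_0$. During round $i$, the second response and the noise are bounded by $\lambda^{iL}W_i$. Uniformly in $n$ and $\Theta$,

$$\sum_j\|\Xi_j\|_F\le\Omega\triangleq\frac{3\kappa L}{\sigma}\sum_i(\lambda^L/\mu)^iW_i,$$

where the sum runs over the rounds executed. Since $\mathbb E\Omega\le12\kappa L^2p\lambda^L/\mu\le\gamma p/10$, Markov's inequality proves (6). When $\Omega\le1$ we also have $\lambda^{iL}W_i\le\sigma\mu^i$. Adding the geometric sum of the impulse responses gives the last claim. ∎

### B.1 Proof of Theorem 1

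Set $M=4C_1$, $L=\max\{L_1,L_M\}$ and $\epsilon=\min\{\epsilon_1,\epsilon_M\}$. Next take $\eta$ sufficiently small, set $\mu=120\kappa L^2\lambda^L/\eta$, and take $C_0$ sufficiently large. We work on the events of Lemma 10, with $\gamma=\eta$, for the three calls.

**Fit.** Fix $n\ge n_0$. Put $\bar Z=[\bar Z_0\cdots\bar Z_{L-1}]$ and $\Lambda=2L\lambda^L$. Every matrix $F$ satisfies $\|F\bar Z\|_F\le\Lambda\|F\|\|G\|_F$. Distinct shifts are uncorrelated, so

$$|F|_n^2\triangleq\mathbb E\|F\bar Z\|_F^2=\sum_{j<L}\sum_{l<n}(1-l/n)\mu^{-2l}\|F\mathcal Z^0_{j+lL}\|_F^2\le\Lambda^2\|F\|_F^2. \tag{7}$$

Let $t=n+(d_\theta+1)\log17$ and $b=\Lambda(1+\sqrt{2t})/\sqrt n$. Give $\mathcal V+\mathbb R\Theta^\star$ the norm $N(F)=|F|_n+b\|F\|$. Its unit sphere has a $1/8$-net of size at most $17^{d_\theta+1}$. By (G1), with probability at least $1-2e^{-n}$, every net point satisfies

$$|F|_n-b\|F\|\le\|F\bar Z\|_F\le N(F).$$

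Approximation by the net first extends the upper bound to the whole space, with factor $8/7$. It then extends the lower bound, with loss $(1/7+1/8)N(F)\le N(F)/3$. Thus, on the whole space,

$$\tfrac23|F|_n-\tfrac43b\|F\|\le\|F\bar Z\|_F\le\tfrac87\big(|F|_n+b\|F\|\big). \tag{8}$$

Take a union bound over $n\ge n_0$. We have $b/\sqrt n\le C\Lambda(n^{-1/2}+\sqrt{d_\theta}/n)$, so a large $C_0$ ensures $2\kappa b\le\eta\sqrt n/10$ and $n\ge16$. This is where the square root of $d_\theta$ enters.

By (6)–(8), the model in $\mathcal M$ nearest to $\Theta^\star$ has residual at most $\frac87(\Lambda\delta+\eta\sqrt n/10)+\eta$. This is at most $\eta\sqrt n$ once $n\ge(2\Lambda\delta/\eta)^2$. Step 1 therefore stops at some $n\le C\tau_p$, which proves claim 1.

At that round, the lower bound in (8) gives $|\Delta|_n\le3\eta\sqrt n$. Since $1-l/n\ge1/(l+1)$ for $l<n$, (7) yields

$$\|D_{j+lL}\|_F\le3\eta\mu^l\sqrt{n(l+1)}\qquad(j<L,\ l<n). \tag{9}$$

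**Locate the error.** Condition on Step 1. The new residuals are

$$Y_j(\hat\Theta)=D_jG+\sum_{1\le l<n}\mu^{-2l}D_{j+lL}GJ^l+\Xi_j.$$

In this step $C$ denotes a universal constant. By (9) and (G2) with $t=n$,

$$\|D_{j+lL}G\|\le C\big(\lambda^{(l+1)L}+\eta\mu^l\sqrt{l+1}\big).$$

The sum over $l\ge1$ therefore has norm at most $C\lambda^L/\mu\le C\eta$. Since $\Pi Y_j(\hat\Theta)=0$, we obtain $\|\Pi D_jG\|\le C\eta$. Applying (9) and (G2) with $t=\eta^2n$ gives

$$\|\Pi D_j\|^2\le\|\Pi D_jG\|^2+\|D_j(GG^\top-I)D_j^\top\|\le C\lambda^{2L}\eta.$$

For small $\eta$ this proves (5), with $h\le nL$. The Gaussian events used here fail with probability at most $2nLe^{-n}+2Le^{-\eta^2n}$.

**Compress and select.** The matrix $G$ of Step 3 is drawn after $(\hat\Theta,U)$ is fixed, and $m\ge C_0h/L$. Lemma 7 therefore applies. Together with (6), it gives

$$\|U^\top Y_j(\hat\Theta)-\mathcal P_{j+1}G\|\le\eta+2\sum_{l\ge1}\mu^{-l}(\lambda/\beta)^{(l+1)L}\le\epsilon/2$$

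for small $\eta$, because $\mu\ge1/\eta$. Hence $\Theta^\star$ is feasible in Step 4.

For any feasible $\tilde\Theta$, the coefficients of $\mathcal P_{\tilde\Theta}G$ and $\mathcal PG$ agree to within $\epsilon$ through order $L$. Lemma 9 gives $\|\mathcal J(\mathcal PG,G^\top\mathcal K_{\tilde\Theta})\|_\rho\le2M^2$. Lemma 8 then proves claim 3.

**Overshoot and probability.** By (G2), with a union bound over $n\ge n_0$ in Step 1, all three matrices $G$ have norm at most $C\sqrt{d_u}$. By Lemma 10 and $1/p\le e^{\tau_p}$, each call increases the initial value of $\|x\|+\bar w$ by a factor of at most $\sqrt{d_u}e^{C\tau_p}$, and its inputs obey the same bound. This proves claim 2.

The three probe events fail with total probability at most $3p/10$. The Gaussian events fail with total probability at most $Ce^{-cn_0}$, with constants independent of $C_0$. This is at most $p/2$ for large $C_0$. ∎

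### B.2 Proof of Theorem 2

The norm $\|\cdot\|_{[k]}$ is nonincreasing in $k$ and satisfies $\|XFY\|_{[k]}\le\|X\|\|F\|_{[k]}\|Y\|$. It has the dual description

$$k\|F\|_{[k]}=\max\{\langle W,F\rangle:\|W\|\le1,\ \operatorname{rank}W\le k\}. \tag{10}$$

Let $T_\Theta$ stack the matrices $A^jB$ for $j<L_1$. Telescoping gives $\|T_\Theta-T_{\Theta'}\|_{[k]}\le C'\|\Theta-\Theta'\|_{[k]}$ on $\mathcal S$. Constants written $C'$ do not depend on $\epsilon_0$.

**Fit.** Take $k=\lceil C(\sqrt H+r+\log(2/p))\rceil$. Run Probe$(0,L_1,\mu)$ for $k$ rounds, with $\mu$ a sufficiently large fixed power of $2d_u$. Stack the $X_j$ into $X$, and set $\hat T=XG^\top$. Apply (6) with $\Theta=0$, and use $\|G\|\le C\sqrt{d_u}$. For this $\mu$, the terms with $l\ge1$ and the $\Xi_j$ are small enough that

$$\|\hat T-T_{\Theta^\star}GG^\top\|\le\epsilon_0.$$

For each pair of net points, fix a maximizer $W$ in (10) for $F=T_\Theta-T_{\Theta'}$. There are at most $e^{2H}$ such tests. Each has $\|W^\top T_{\Theta^\star}\|\le C'$ and $\|W^\top T_{\Theta^\star}\|_F\le C'\sqrt k$. By (G3) with $t=2H+k$, with probability at least $1-2e^{-k}$ all tests satisfy

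$$k^{-1}|\langle W,\hat T-T_{\Theta^\star}\rangle|\le\epsilon_0+C'(\sqrt t/k+t/k^2)\le2\epsilon_0.$$

Choose $\hat\Theta$ in the net to minimize $\max_Wk^{-1}|\langle W,\hat T-T_\Theta\rangle|$. Some net point $\Theta^\circ$ has $\|\Theta^\star-\Theta^\circ\|_{[k]}\le2\epsilon_0$. The criterion is at most $C'\epsilon_0$ at $\Theta^\circ$, and hence at $\hat\Theta$. The test for this pair gives $\|T_{\hat\Theta}-T_{\Theta^\circ}\|_{[k]}\le C'\epsilon_0$, and so $\|T_{\hat\Theta}-T_{\Theta^\star}\|_{[k]}\le C'\epsilon_0$.

Let $F_j=(A^\star)^jB^\star-\hat A^j\hat B$. Then $D_0=F_0$ and $D_j=F_j-\hat AF_{j-1}$. The $k$th singular value of each $D_j$ with $j<L_1$ is therefore at most $C'\epsilon_0$. Fix $\epsilon_0=\epsilon_1/C'$. Then (5) holds for a matrix $U$ with at most $kL_1$ columns, spanning the leading left singular vectors of these $D_j$. The learner does not know this $U$ and will not need it.

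**Select.** Run Probe$(\hat K,L',\mu')$ for $m=\lceil Ck\rceil$ rounds, with $L'$ and $\mu'$ chosen below. Work on the event of Lemma 7 for its matrix $G$.

For $\Theta\in\mathcal S$, put $A'=A+B\hat K$, $B'=BG$ and $\mathcal G_\Theta=q(I-qA')^{-1}B'$. Call $\Theta$ *admissible* if the pair $(A'/\rho_2,B'/\rho_2)$ has a Riccati solution, for identity weights, of norm at most $C_2d_u$. Let $F_\Theta$ be the associated LQR gain.

For large $C_2$, the true system is admissible. Indeed, Lemma 8 with $\mathcal C=G^\top\mathcal K$ supplies, from every initial state $x_0$, inputs $v$ with

$$\sum_t\rho_2^{-2t}\big(\|x_t\|^2+\|v_t\|^2\big)\le Cd_u\|x_0\|^2.$$

For admissible $\Theta$, the $j$th coefficient of $\mathcal H_\Theta=[I;F_\Theta](I-q(A'+B'F_\Theta))^{-1}$ has norm at most $\sqrt{C_2d_u}\,\rho_2^j$. Consequently,

$$\mathcal J(\mathcal G_\Theta,F_\Theta)=\mathcal H_\Theta[I-qA',\ -qB']$$

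has $\rho_3$-norm at most $M'=Cd_u$.

Take $L'=L_{M'}\le C\log(2d_u)$, and let $\mu'$ be a sufficiently large fixed power of $2d_u$. Then (6) with $\Theta=0$ gives $\|X_j-(\mathcal G_{\Theta^\star})_{j+1}\|\le\epsilon_{M'}/2$ for $j<L'$. Choose any admissible $\tilde\Theta$ that fits the $X_j$ to the same accuracy, and return $\hat K+GF_{\tilde\Theta}$.

For the true system, $[I-qA',-qB']\mathcal H_{\Theta^\star}=I$. The resulting map $\omega\mapsto[x;v]$ therefore equals $\mathcal J(\mathcal G_{\Theta^\star},F_{\tilde\Theta})\mathcal H_{\Theta^\star}$. By Lemma 9, its $\rho$-norm is at most $Cd_u^{5/2}$. Since $u=\hat Kx+Gv$, the gain is at most $Cd_u^3$.

The total time is $kL_1+mL'\le C\tau'$. The overshoot and probability bounds follow from Lemma 10 and a union bound, as in Theorem 1. ∎

## Appendix C. Proof of the Lower Bounds

**Lemma 11.** *Let $\Pi$ be an orthogonal projector of rank $j\ge1$ on $\mathbb C^k$. For real $g\sim\mathcal N(0,I_k)$ and fixed $y\in\mathbb C^k$,*

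$$\mathbb E\|\Pi(g+y)\|^{-1/2}\le2j^{-1/4}.$$

*Proof.* The matrix $N=\operatorname{Re}\Pi$ has eigenvalues in $[0,1]$ and trace $j$. Completing the square gives $\|\Pi(g+y)\|^2\ge(g-g_0)^\top N(g-g_0)$ for some real $g_0$. Hence, for $t\ge0$,

$$\mathbb Ee^{-t\|\Pi(g+y)\|^2}\le\det(I+2tN)^{-1/2}\le(1+2t)^{-j/2}.$$

Negative moments are positive mixtures of Laplace transforms, so the expectation in the lemma is at most $\mathbb E(\chi_j^2)^{-1/4}$. By convexity, this is at most $j^{-1/4}\mathbb E(\chi_1^2)^{-1/4}\le2j^{-1/4}$. ∎

**Proof of Theorem 3.** Let $B=I_s$, and let $A$ have independent $\mathcal N(0,1600/s)$ entries. With probability at least $1-e^{-s/2}$, we have $\|A\|\le120$. In that case the feedback $u=-Ax$ shows that $\|P_\Theta\|\le14401$, so the system lies in $\mathcal S$.

This family has two descriptions. It is represented exactly by a basis of $s^2+1$ elements. It also has squared misspecification at most $14400s$ for the one-element basis $[0\ I]$. One of these permits an even $s\ge c\tau$.

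Reveal the past noise and the learner's random seed. Each transition then reveals one product $Ax_t$. By induction and Gaussian conditioning, $A$ retains its original distribution on the orthogonal complement of the vectors already queried.

*(a)* Let $y_t$ be the component of $x_t$ orthogonal to the earlier states. Then $y_{t+1}=\Pi_t(Ay_t+a_t)$, where $a_t$ is known given the past and $w_t$. The projector $\Pi_t$ has rank at least $s/2$ for $2\le t\le s/2+1$. Lemma 11 gives

$$\mathbb E\big[\|y_{t+1}\|^{-1/2}\mid\text{past}\big]\le2(2/1600)^{1/4}\|y_t\|^{-1/2}\le0.4\|y_t\|^{-1/2}. \tag{11}$$

Also $y_2=u_1+w_1$, so $\mathbb E\|y_2\|^{-1/2}\le2$. Markov's inequality yields $\mathbb P(\|x_{s/2+2}\|\le2^s)\le2(0.8)^{s/2}$.

*(b)* After $k=s/2$ steps, choose $k$ orthonormal columns $V$ orthogonal to the queried vectors, and let $W=V^\top AV$. Condition on the data and on $A-VWV^\top$. This fixes the returned controller, while $W$ still has independent $\mathcal N(0,1600/s)$ entries. In suitable coordinates, the closed-loop matrix is

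$$F=\begin{bmatrix}W+F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix},$$

where the blocks $F_{ij}$ are fixed.

For any fixed complex $S$, write $|\det(S-W)|$ as the product of the distances of its rows to the spans of the preceding rows. Lemma 11 and $k!\ge(k/e)^k$ give

$$\mathbb E|\det(S-W)|^{-1/2}\le\prod_{j=1}^k2(1600j/s)^{-1/4}\le\big(2(2e/1600)^{1/4}\big)^k\le2^{-k}. \tag{12}$$

Let $\int$ denote the average over $|\zeta|=1$. By Jensen's formula, $\int\log|\det(\zeta I-N)|$ is nonnegative for every square $N$, and is zero when $N$ has spectral radius at most one. For all but finitely many $\zeta$, a Schur complement gives

$$\det(\zeta I-F)=\det(\zeta I-F_{22})\det(S(\zeta)-W),$$

with $S(\zeta)$ fixed. If $F$ has spectral radius at most one, it follows that $\int\log|\det(S(\zeta)-W)|\le0$. By convexity, $\int|\det(S(\zeta)-W)|^{-1/2}\ge1$. By (12) and Markov's inequality, this has probability at most $2^{-k}$.

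Conditioning on $\|A\|\le120$ at most doubles the exceptional probabilities in (a) and (b). Averaging produces one fixed system for which both claims hold.

*(c)* From time 2 onward, redraw $A$ independently every $s/2$ steps, conditioned on $\|A\|\le120$. Restart the orthogonalization at each draw. The conditioned law has density at most two with respect to the Gaussian law. By (11), the first $j\ge1$ steps of a block therefore multiply $\mathbb E\|x\|^{-1/2}$ by at most $2(0.4)^j\le(0.8)^j$.

Thus $\sum_{t\ge2}\mathbb E\|x_t\|^{-1/2}<\infty$, and $\|x_t\|\to\infty$ almost surely. Fubini's theorem gives a deterministic sequence with the same property. ∎

## Appendix D. Proofs of the Corollaries

### D.1 Proof of Corollary 4

Divide time into cycles of length $N=\lceil C_3(\tau+\log d_u)\rceil\ge2$. Let $y$ and $y'$ be the values of $\|x\|+\bar w$ at the start and end of a cycle. In each cycle, run Algorithm 1 afresh and then apply its controller. If an input would exceed $e^Ny$ in norm, apply zero for the rest of the cycle.

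In every cycle, clipping gives $\mathbb E[y'\mid\text{past}]\le e^{C_4N}y$, and the same bound holds for each $\|z_t\|$ in the cycle. Here $C_4$ depends only on $\kappa$. Choose the constant $p$ so that

$$\sqrt\rho+e^{C_4}\sqrt{2p}\le\rho^{1/3},$$

and then take $C_3$ large.

Consider a cycle without a jump. With conditional probability at least $1-2p$, the unclipped run satisfies Theorem 1 and $\sum\|w_t\|\le N\bar w/p$. On this event no clipping occurs, and (2) gives $y'\le\rho^{N/2}y+b$, where $b=C\sqrt{d_u}N\bar w/p$.

Put $\alpha=1/N$. Subadditivity on this event and Hölder's inequality on its complement give

$$\mathbb E[(y')^\alpha\mid\text{past}]\le\rho^{1/3}y^\alpha+b^\alpha.$$

In a cycle with a jump, the conditional expectation is at most $e^{C_4}y^\alpha$. If jumps are separated by a sufficiently large constant number of cycles, the contractions outweigh these expansions. Hence $\mathbb Ey^\alpha$ is bounded over all cycles, and so is $\mathbb E\|z_t\|^\alpha$. ∎

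### D.2 Proof of Corollary 5

Write $\mathrm{poly}$ for quantities bounded by $(2d_xd_u/p)^C$. Run Algorithm 1 with failure probability $p/2$, and condition on its success. Apply its controller, of gain $\Gamma=C\sqrt{d_u}$, until the initial-state term in (2) is at most one. This takes $C(\tau_p+\log(d_xd_u))$ steps, and the expected cost so far is at most $\mathrm{poly}\cdot e^{C\tau}$.

Continue for $T_1=\lceil(2d_xd_u/p)^{C_5}\sqrt T\rceil$ steps, adding independent $\mathcal N(0,I)$ noise to the controller's output. This noise acts as an extra state disturbance, so (2) gives $\mathbb E\|z_t\|^4\le\mathrm{poly}$. The controller's feedthrough $K'$ has norm at most $\Gamma$. The conditional covariance of $z_t$ is therefore

$$[I;K'][I;K']^\top+EE^\top\succeq(1+\Gamma)^{-2}I.$$

Apply Chebyshev's inequality to the martingales $\sum(z_tz_t^\top-\mathbb E[z_tz_t^\top\mid\text{past}])$ and $\sum w_tz_t^\top$. For large $C_5$, with probability at least $1-p/4$,

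$$\sum z_tz_t^\top\succeq(T_1/\mathrm{poly})I,\qquad\Big\|\sum w_tz_t^\top\Big\|_F^2\le\mathrm{poly}\cdot T_1.$$

The unconstrained least squares estimate thus has squared Frobenius error $\xi\le\mathrm{poly}/T_1$. These polynomials do not depend on $C_5$.

We use Theorem 3 of Simchowitz and Foster (2020), as stated by Lee, Rantzer and Matni (2024). If $\xi\le(2916\kappa^{10})^{-1}$, the certainty equivalent gain $K$ has a closed-loop cost matrix $P_K$ with

$$P_K\preceq\tfrac{21}{20}P_{\Theta^\star},\qquad\operatorname{tr}P_K-\operatorname{tr}P_{\Theta^\star}\le142\kappa^8\xi.$$

The condition holds for large $C_5$. Play $K$ for the remaining time. Then

$$\|z_t\|^2=x_t^\top P_Kx_t-x_{t+1}^\top P_Kx_{t+1}+2w_t^\top P_K(A^\star+B^\star K)x_t+w_t^\top P_Kw_t.$$

The first two terms telescope. After subtracting $\operatorname{tr}P_K$, the last two form martingale differences with second moments at most $\mathrm{poly}$.

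Apply Chebyshev's inequality to this martingale, and Markov's inequality to the earlier costs and the initial term of the telescoping sum. Except on a further event of probability $p/4$, the regret is at most

$$\mathrm{poly}\cdot\big(e^{C\tau}+T_1+T/T_1+\sqrt T\big).$$

If the horizon ends during an earlier phase, the cost bounds for those phases already give this estimate. Substituting $T_1$ proves the claim. ∎
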